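# Complete Mixability of Matrices: A Short Proof of Strong NP-Completeness

Claude

*Autonomous unpublished manuscript*

**Abstract.** A matrix is completely mixable if its row sums can be made to coincide by reordering each column. Haus showed that recognizing such matrices is strongly NP-complete, also for a fixed number of columns, and NP-complete for a fixed number of rows. His proof quotes the hardness of Numerical 3-Dimensional Matching and of Partition. We give a short proof of the whole theorem from the hardness of 3-SAT alone. Each literal becomes a cycle of lattice points, and a rearrangement with equal row sums must either rotate a cycle or leave it in place. The same construction proves strong NP-completeness for $d$ identical columns, for every fixed $d\ge3$, which settles the cases left open by Chen and Hall.

## 1. Introduction

Let $A\in\mathbf Z^{m\times d}$, and suppose that the entries of each column may be put in any order, independently of the other columns. Write $\gamma(A)$ for the least possible value of the largest row sum, and $\beta(A)$ for the greatest possible value of the smallest row sum. Following Haus [1], $A$ is *completely mixable* if $\gamma(A)=\beta(A)$, that is, if some rearrangement has constant row sums. We call such a rearrangement a *mix*.

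The question comes from risk aggregation. If column $j$ lists $m$ equally likely values of a loss $L_j$, then a rearrangement describes a joint distribution with these marginals, and a mix makes the total loss $L_1+\dots+L_d$ constant. See [2, 3] for the connection with bounds on the Value-at-Risk.

The main theorem of [1], Theorem 2 there, states that deciding complete mixability is strongly NP-complete, remains so for fixed $d$, and is NP-complete for fixed $m$. It is proved by quoting the hardness of Numerical 3-Dimensional Matching and of Partition. These two problems are the cases $d=3$ and $m=2$ under other names. The work therefore lies in the quoted results, above all in the first, which stands at the end of a chain of reductions.

In this paper we prove the theorem using only Cook's theorem [4, 5]: *it is NP-hard to decide whether a conjunction of clauses, each a set of one to three literals, is satisfiable.* The proof for three columns has a single gadget, a cycle, and the gadget works because permutations are injective. Afterwards, as a separate application, we extend the theorem to matrices whose columns are identical.

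## 2. Complexity

Matrices with one row or one column are trivial, and two columns are handled by sorting them in opposite orders. Hardness can thus be expected only for $d\ge3$ and $m\ge2$.

The classical proof for three columns is that of Garey and Johnson [6, Theorems 3.2, 4.3, 4.4 and problem SP16], written out for numerical matching by Bosboom et al. [7]. It passes from satisfiability to 3-Dimensional Matching, then to sums of four numbers, and finally, through pairing and filler elements and a case analysis of residues, to sums of three. Dhar et al. [8, Appendix A] recently went from 3-Dimensional Matching to the related problem 3-Partition in one step, using vectors with nine coordinates. Another route encodes the completion of partial Latin squares [9] and rests on the hardness of that problem [10]. Each of these routes first needs a hardness theorem about partitions into triples. The proof below needs none.

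Since rearranging preserves the sum of all entries, we have:

**Observation 1.** *In a mix, every row sum is $1/m$ times the sum of all entries.*

We first restate satisfiability as a counting condition. The device is the pair of slack variables from the textbook reduction to Subset Sum [11].

**Lemma 1.** *Given subsets $C_1,\dots,C_r$ of $C_0=\{1,\dots,n\}$, with $r\ge1$, and integers $0\le b_j\le b_0\le n$, it is NP-hard to decide whether some $I\subseteq C_0$ satisfies*
$$|I\cap C_j|=b_j\qquad(0\le j\le r).\tag{1}$$

*Proof.* Take a nonempty 3-SAT formula and enlarge each clause by two new variables of its own. The original formula is satisfiable if and only if some assignment makes exactly three literals true in every enlarged clause. Let $C_0$ consist of both literals of every variable, and let $b_0\ge3$ be the number of variables. As the other sets take the pairs $\{v,\neg v\}$, with $b_j=1$, and the enlarged clauses, with $b_j=3$. The solutions of (1) are exactly the sets of true literals of such assignments. ∎

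We can now prove the theorem.

**Theorem 1** (Theorem 2 of [1]). *Complete mixability of matrices $A\in\mathbf Z^{m\times d}$ is a strongly NP-complete problem. Moreover, it is*

*(a) strongly NP-complete for every fixed $d\ge3$;*

*(b) NP-complete for every fixed $m\ge2$.*

*Proof.* A mix is a certificate, so the problem is in NP. The first assertion follows from (a). For both (a) and (b) we start from an instance of (1).

(a) We first build a matrix with entries in $\mathbf Z^3$. For $1\le i\le n$ and $0\le t\le2r$ put
$$p_{i,t}=\begin{cases}(i,t,j)&\text{if }t=2j-1\text{ and }i\in C_j,\\ (i,t,0)&\text{otherwise.}\end{cases}$$
Let $P$ be the set of these $m=(2r+1)n$ points, arranged in the $n$ cycles
$$p_{i,0}\to p_{i,1}\to\dots\to p_{i,2r}\to p_{i,0}.$$
Thus cycle $i$ runs along a line, has a peak of height $j$ for each $j\ge 1$ with $i\in C_j$, and jumps back to its start. Let $D$ be the following multiset:
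$$\begin{array}{l|l}
\text{vector}&\text{multiplicity}\\ \hline
(0,1,j)\text{ and }(0,1,-j),\quad 1\le j\le r& b_j\text{ each}\\
(0,1,0)&2\sum_{j=1}^r(b_0-b_j)\\
(0,-2r,0)&b_0\\
(0,0,0)&(2r+1)(n-b_0)
\end{array}\tag{2}$$
The first two lines hold $2rb_0$ vectors in all, so $D$ has $m$ members and sum zero.

Consider the matrix with columns $P$, $-P$ and $D$. By Observation 1, the rows of a mix sum to zero, so they have the form $(p,\,-q,\,q-p)$. Hence a mix exists if and only if there is a permutation $\pi$ of $P$ whose displacements $\pi(p)-p$ form the multiset $D$.

A point of $P$ is determined by its first two coordinates $(i,t)$. A vector of $D$ preserves $i$ and changes $t\in\{0,\dots,2r\}$ by $0$, $1$ or $-2r$. Therefore
$$\text{if }p,q\in P\text{ and }q-p\in D,\text{ then }q\text{ is }p\text{ or the successor of }p.\tag{3}$$
If $\pi$ sends $p$ to its successor, then by injectivity it cannot fix that successor, which must move on in turn. So $\pi$ rotates the cycles in some set $I\subseteq C_0$ by one step and fixes all other points.

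It remains to count the displacements of such a rotation, for arbitrary $I$. A fixed cycle contributes $2r+1$ zero vectors. A rotated cycle $i$ contributes $(0,-2r,0)$ and, for each $1\le j\le r$, two further vectors: $(0,1,\pm j)$ if $i\in C_j$, and $(0,1,0)$ twice otherwise. This gives the multiset (2) with every $b_j$ replaced by $|I\cap C_j|$, which equals $D$ exactly when (1) holds. Hence a mix exists if and only if (1) is solvable.

Finally, replace each entry $(x,y,z)$ by the integer $x+By+B^2z$, where $B=4m$. The entries still total zero. In any rearrangement, the coordinates of a row sum have absolute value at most $3m<B$, so the integer row sum vanishes exactly when the vector row sum does. Append $d-3$ zero columns. The resulting matrix is computed in polynomial time and has entries of absolute value $O(m^3)$. This proves (a).

(b) We use the positional encoding of Karp [5]. Put
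$$w_i=\sum_{j:\,i\in C_j}(n+1)^j,\qquad W=\sum_{j=0}^r b_j(n+1)^j,\qquad S=\sum_{i=1}^n w_i.$$
The digits of $\sum_{i\in I}w_i$ in base $n+1$ are the numbers $|I\cap C_j|$, so (1) says that $\sum_{i\in I}w_i=W$.

Take the matrix with $m$ rows whose columns are $(w_i,0,\dots,0)^\top$ for $1\le i\le n$, together with $(S-W,\,W,\,S,\dots,S)^\top$. Its entries total $mS$. In a mix, the row that receives the entry $S-W$ of the last column must therefore receive weights $w_i$ of sum $W$. Conversely, if $I$ solves (1), put $w_i$ in the first row for $i\in I$ and in the second row otherwise. Then all row sums equal $S$. ∎

Adding one constant to all entries does not affect mixability, so the theorem also holds for nonnegative matrices.

**Example 1.** Let $n=3$, $C_1=\{1,2\}$, $C_2=\{2,3\}$ and $(b_0,b_1,b_2)=(2,1,1)$. The three cycles have the height sequences
$$(0,1,0,0,0),\qquad(0,1,0,2,0),\qquad(0,0,0,2,0).$$
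The multiset $D$ asks for two backward jumps, one peak of height 1 and one peak of height 2. Rotating the first and third cycles supplies them, and $I=\{1,3\}$ solves (1).

A ring with two consistent states is a familiar way to store a truth value [6, Theorem 3.2], and packing vectors into integers is standard. Permutations with prescribed displacements go back to M. Hall [12]. Yu, Hoogeveen and Lenstra [13] showed that the problem is hard even for $P=\{1,\dots,m\}$, but they start from the hardness of 3-Partition. The saving here comes from choosing $P$ freely, so that the displacements themselves count the intersections in (1). A cycle that is not selected uses only zero vectors, so no gadget is needed to absorb leftover entries.

## 3. Matrices with identical columns

Haus [1, Section 5] also considers matrices whose columns all hold the same multiset, and gives a polynomial algorithm for fixed $m$. Chen and Hall [14, 15] proved that this case is strongly NP-complete for $d=3$ and for every fixed $d\ge4$ of the form $2^a$ or $3\cdot2^a$. They leave the other values $d\ge5$ open [15, Section 3.3]. The cycles of Section 2 handle all $d\ge3$ at once.

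Write $A^{(d)}$ for the $dm\times d$ matrix formed by stacking $d$ copies of $A$. As in [14, 15], we tag entries by their role and recover the columns by edge colouring. We use Kőnig's theorem [16]: *the edges of a $d$-regular bipartite multigraph can be partitioned into $d$ perfect matchings.*

**Lemma 2.** *Fix $d$. Let the entries of $A\in\mathbf Z^{m\times d}$ have sum zero and absolute value at most $a$, where $a\ge1$. One can compute in polynomial time a matrix $\hat A\in\mathbf Z^{dm\times d}$, with identical columns and entries of size $O(a)$, that is completely mixable if and only if $A^{(d)}$ is.*

*Proof.* Let $K=da+1$. Tag each entry in column $c$ of $A$ by adding $K(d+1)^c$, and let every column of $\hat A$ list all $dm$ tagged entries. By Observation 1, a mix of $\hat A$ has row sums $K\sum_{c=1}^d(d+1)^c$.

Suppose a row of such a mix has $n_c$ entries with tag $c$, and that its untagged sum is $s$. Then
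$$s+K\sum_{c}n_c(d+1)^c=K\sum_c(d+1)^c.$$
Since $|s|<K$, we get $s=0$. Since $0\le n_c\le d$, we then get $n_c=1$ for all $c$. Sorting each row by tag and removing the tags gives a mix of $A^{(d)}$.

Conversely, take a mix of $A^{(d)}$. Join each of its $dm$ rows to the $d$ positions of $A$ from which its entries were copied. This bipartite graph is $d$-regular, so it splits into $d$ perfect matchings. In column $l$, give each row the tagged entry assigned to it by the $l$-th matching. Every column then contains each tagged entry once, and every row has one entry of each tag and untagged sum zero. This is a mix of $\hat A$. ∎

Stacking allows each cycle to be rotated up to $d$ times.

**Lemma 3.** *Let $A$ be the matrix built from an instance of (1) in the proof of Theorem 1(a). Then $A^{(d)}$ is completely mixable if and only if some $x\in\{0,\dots,d\}^n$ satisfies*
$$\sum_{i\in C_j}x_i=d\,b_j\qquad(0\le j\le r).\tag{4}$$

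*Proof.* We work with the vector entries and ignore the zero columns. By (3), every row of a mix is $(p,-q,q-p)$, where $q$ is $p$ or its successor. Of the $d$ rows that begin with $p$, let $f(p)$ be the number that use the successor. If $q$ is the successor of $p$, then $-q$ occurs $f(p)+d-f(q)$ times in the second column. This number must be $d$, so $f$ has a constant value $x_i$ on cycle $i$.

Conversely, every $x\in\{0,\dots,d\}^n$ defines in this way $dm$ zero-sum rows with the correct first two columns. Their third column is the multiset (2) with $n$ replaced by $dn$ and each $b_j$ replaced by $\sum_{i\in C_j}x_i$. It consists of $d$ copies of $D$ exactly when (4) holds. ∎

**Theorem 2.** *For every fixed $d\ge3$, complete mixability is strongly NP-complete for integer matrices with $d$ identical columns.*

*Proof.* By Lemmas 2 and 3 it suffices to reduce (1) to (4). Given an instance of (1), add new elements $z_i,u_{i,0},\dots,u_{i,d}$ for each $1\le i\le n$. Keep all the old sets, including the old $C_0$, with their numbers $b_j$. Add the sets
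$$\{z_i,u_{i,l}\}\quad(0\le l\le d)\qquad\text{and}\qquad\{i,u_{i,1},\dots,u_{i,d}\},$$
each with the number $1$, and give the new ground set the number $2n$. These numbers obey the bounds required in Lemma 1.

Let $x$ solve (4) for the new instance. The pairs force $x$ to take a common value $y_i$ on $u_{i,0},\dots,u_{i,d}$. Then $x_i+dy_i=d$, so $x_i\in\{0,d\}$, and $I=\{i\le n: x_i=d\}$ solves the original instance.

Conversely, let $I$ solve the original instance. Give $i$, $z_i$ and all $u_{i,l}$ the values $d,d,0$, respectively, if $i\in I$, and the values $0,d-1,1$ otherwise. This satisfies (4) for the old and the added sets. It also satisfies it for the new ground set, which is the disjoint union of the $2n$ sets $\{z_i,u_{i,0}\}$ and $\{i,u_{i,1},\dots,u_{i,d}\}$. ∎
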